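# The Cost of Freeness: a Three-Halves Law for Unitary Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unitary $k$-designs make observables asymptotically $k$-free, but their size grows as $D^{2k}$ with the dimension $D$. We determine how far this size can be reduced. We ask that every $2k$-point out-of-time-order correlator built from at most $m$ distinct operators of norm at most one have its free value up to an additive error $\epsilon$. For fixed $m\ge5$, $k\ge 5$, small $\epsilon$ and sufficiently large even $D$, the smallest such ensemble has of order $k^{3/2}/\epsilon^2$ elements, up to a factor $\ln k$. The lower bound holds for arbitrary ensembles and comes from a correlator that amplifies a bias hidden in a small subspace. The upper bound rests on a second result: the largest variance of a $2k$-point correlator under the Haar measure is of order $k^{3/2}/D^2$ at large $D$, with Gaussian tails on that scale. This lies strictly between the $k/D^2$ known for traceless operators and the $k^2/D^2$ given by concentration of measure.

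## I. Introduction

This paper asks how many unitaries an ensemble must contain in order to make observables $k$-free.

Fava, Kurchan and Pappalardi [1] introduced $k$-freeness as a counterpart of unitary designs that is phrased in terms of observables. They showed that, for a $k$-design in large dimension, every $2k$-point out-of-time-order correlator (OTOC) is given by the moment formula of Free Probability. They also proposed freeness as a probe of designs, and left a rigorous treatment of $\epsilon$-approximate $k$-freeness for future work.

The design hypothesis is expensive. At fixed $k$, a $k$-design needs of order $D^{2k}$ elements [2]. Even approximating the $k$-fold channel to accuracy $\epsilon$ in the weak $1\to1$ norm needs $(1-\epsilon)(D/2k)^k$ elements [3]. Cheaper routes to freeness are known, such as asymptotically liberating ensembles [4] and, for suitable local observables, random matrix product unitaries [5]. These constructions do not address the minimal size.

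At $k=1$ our question is a variant of the one answered by quantum expanders, where $N$ unitaries reach accuracy $N^{-1/2}$ and no better [6]. At higher order one can combine concentration of measure [7] with a net over the observables, a method used for uniform asymptotic freeness in Ref. [8]. For a bounded number of observables this gives ensembles of size $O(k^2\ln k/\epsilon^2)$, so independence of $D$ is not the difficulty. Second-order freeness [9] suggests instead a size linear in $k$, since an OTOC of traceless contractions has variance at most $(k+o(1))/D^2$. We know of no earlier lower bound that grows with $k$ for this problem.

Here we show that the correct power of $k$ is $3/2$. It governs both the minimal size of the ensemble and the worst-case fluctuations of a Haar OTOC.

Section II states the results and Sec. III collects the known facts we use. Section IV proves the lower bound, and Sec. V treats fluctuations and the upper bound. Section VI discusses what remains open. The longer derivations are in the appendices.

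## II. Summary

### Approximate $k$-freeness

Throughout, $D$ is even, as for qubits. We write $\langle M\rangle=\operatorname{Tr}M/D$, $\|M\|_2=\langle M^\dagger M\rangle^{1/2}$ and $A^U=U^\dagger AU$. A *word of order $k$* is a product

$$F(U)=A_1^UB_1\cdots A_k^UB_k .$$

Its *letters* $A_i,B_i$ are $D\times D$ matrices of operator norm at most one. They need not be Hermitian or traceless. The OTOC $\langle F(U)\rangle$ has the free value [1]

$$\langle F\rangle_{\rm free}=\sum_{\pi\in NC(k)}\kappa_\pi(A_1,\dots,A_k)\,\langle B_1,\dots,B_k\rangle_{\pi^*}, \tag{1}$$

where $NC(k)$ denotes the non-crossing partitions, $\kappa_\pi$ the free cumulants and $\pi^*$ the Kreweras complement. For an ensemble $\mathcal E$ of unitaries we set

$$\Delta_{k,m}(\mathcal E)=\sup_F\big|\,\mathbb E_{U\sim\mathcal E}\langle F(U)\rangle-\langle F\rangle_{\rm free}\big| .$$

The supremum runs over all words of order $k$ with at most $m$ distinct letters. In particular, the letters may be adapted to $\mathcal E$. The result of Ref. [1] says that $\Delta_{k,m}\to0$ for $k$-designs as $D\to\infty$.

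### Main results

Below, $c,C>0$ and the constants in $O(\cdot)$ are absolute, and may change from line to line.

**Theorem 1 (lower bound).** *Let $k\ge5$, $N\ge1$ and $D\ge D_0(k,N)$. Every ensemble of at most $N$ unitaries, with arbitrary weights, satisfies*

$$\Delta_{k,5}(\mathcal E)\ge c\,\min\{1,\;k^{3/4}/\sqrt N\}. \tag{2}$$

*The same holds for any ensemble whose mean $\|\cdot\|_2$-distance from some linear space of matrices of dimension at most $N$ is at most $1/4$.*

**Theorem 2 (fluctuations).** *Let $U$ be Haar distributed.*

*(a) If $D\ge(2k)^C$, then for every word of order $k$ and every real $u$, the function $f=\operatorname{Re}\langle F\rangle$ satisfies*

$$\mathbb E\,e^{u(f-\mathbb Ef)}\le\exp\!\big(36\,u^2k^{3/2}/D^2\big). \tag{3}$$

*The same holds for $\operatorname{Im}\langle F\rangle$.*

*(b) If $k\ge5$ and $D\ge D_0(k)$, some word of order $k$ with at most five distinct letters has*

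$$\operatorname{Var}\,\operatorname{Im}\langle F\rangle\ge c\,k^{3/2}/D^2. \tag{4}$$

**Theorem 3 (upper bound).** *Let $\mathcal E$ be uniform on $N$ independent Haar unitaries, and let $D\ge(2k)^C$. Then*

$$\mathbb E\,\Delta_{k,m}(\mathcal E)\le C\sqrt{m\,k^{3/2}\ln(2k)/N}+\delta_k(D), \tag{5}$$

*where $\delta_k(D)=\Delta_{k,2k}(\mathrm{Haar})$ tends to zero as $D\to\infty$.*

Let $N_{\min}$ be the smallest size of an ensemble with $\Delta_{k,m}\le\epsilon$. For $k,m\ge5$, $0<\epsilon<c$ and $D\ge D_0(k,\epsilon)$, Theorems 1 and 3 give

$$c\,\frac{k^{3/2}}{\epsilon^2}\;\le\;N_{\min}\;\le\;C\,m\,\frac{k^{3/2}\ln k}{\epsilon^2}. \tag{6}$$

## III. Notions and notations

### A. Free Probability

We use Voiculescu's theorem in the following form [10, 11]. Take finitely many finite families of deterministic matrices, with bounded norms and convergent $*$-moments. Conjugate all families but one by independent Haar unitaries. Then the joint $*$-moments converge in probability to those of free families.

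The symbol $o(1)$ refers to $D\to\infty$ with all other parameters fixed, and means convergence in probability for random quantities. Such statements are uniform over deterministic matrices of bounded norm, because any sequence of these has a subsequence with convergent moments. In particular $\delta_k(D)\to0$.

Equation (1) is the general formula for mixed moments of two free families [11]. A projection of trace $p$ has free cumulants $|\kappa_q|\le16^qp$. This follows by Möbius inversion, since $|NC(q)|$ and the absolute value of the Möbius function are both at most $4^q$.

### B. Heat flow on the unitary group

Let $\{E_\alpha\}$ be a basis of the Hermitian matrices with $\operatorname{Tr}E_\alpha E_\beta=\delta_{\alpha\beta}/D$. Then

$$\sum_\alpha E_\alpha ME_\alpha=\langle M\rangle,\qquad\sum_{\alpha,\beta}\langle aE_\beta bE_\alpha cE_\beta dE_\alpha\rangle=\frac{\langle adcb\rangle}{D^2}. \tag{7}$$

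Put $\partial_Eh(U)=\frac{d}{d\theta}h(Ue^{i\theta E})|_{\theta=0}$ and $\partial_\alpha=\partial_{E_\alpha}$. We use the bi-invariant metric in which the $\partial_\alpha$ are orthonormal. Its connection is $\nabla_\beta\partial_\alpha=\frac12\partial_{i[E_\beta,E_\alpha]}$. Its Ricci curvature is $1/2$ in traceless directions and $0$ along the centre. If $\partial_Eh=\langle\Lambda E\rangle$ for all $E$, then $|\nabla h|=\|\Lambda\|_2/D$.

The heat semigroup $T_t=e^{t\mathcal L}$, with $\mathcal L=\sum_\alpha\partial_\alpha^2$, commutes with every $\partial_E$. Let $\nu=\rho_t\,dU$ be the heat kernel measure at time $t$, started at any point. We need four facts.

* **(H1)** $\operatorname{Var}_\nu h\le2t\sup|\nabla h|^2$ [12].
* **(H2)** If $h$ is invariant under global phases, then $\sup|\nabla T_th|^2\le e^{-t}\sup|\nabla h|^2$ [12].
* **(H3)** $\operatorname{Hess}(-\ln\rho_t)\le1/(2t)$. This is Hamilton's matrix Harnack inequality [13]. It holds on compact manifolds with non-negative sectional curvature and parallel Ricci tensor, hence on $\mathrm U(D)$.
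* **(H4)** For a real vector field $\omega$, define $\delta\omega$ by $\mathbb E_\nu[h\,\delta\omega]=\mathbb E_\nu\sum_\alpha\omega_\alpha\partial_\alpha h$. Then

$$\mathbb E_\nu(\delta\omega)^2=\mathbb E_\nu\Big[\sum_{\alpha,\beta}(\nabla_\beta\omega)_\alpha(\nabla_\alpha\omega)_\beta+\big(\mathrm{Ric}-\operatorname{Hess}\ln\rho_t\big)(\omega,\omega)\Big].$$

The last is the integrated Bochner identity, obtained by integrating the $\nu$-divergence of $\nabla_\omega\omega+(\delta\omega)\omega$.

## IV. From $k$-freeness to the size of the ensemble

### A. An OTOC that amplifies a bias

Let $R$ be a traceless reflection, meaning $R=R^\dagger$, $R^2=1$ and $\langle R\rangle=0$. Let $P$ be a projection, and define

$$X=R^U,\qquad B=e^{i\pi P/2},\qquad W=B(XB^2)^4B^\dagger,\qquad\mu_r=\langle(PX)^r\rangle .$$

Put $\ell=\lfloor k/5\rfloor$. On the two eigenspaces of $R$, take independent unitaries $v_\pm$ with Haar-random eigenvectors. Their eigenvalues are the $\ell$-th roots of unity, with multiplicities differing by at most one. Set $V=v_+\oplus e^{i\pi/\ell}v_-$, so that $V^\ell=R$. Our word is

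$$F(U)=(V^UW)^\ell=\big(V^UB\;R^UB^2\;R^UB^2\;R^UB^2\;R^UB\big)^\ell . \tag{8}$$

After padding with identities it has order $k$, and its letters are $V,R,B,B^2,1$.

**Lemma 1.** *Uniformly in $U$, $P$ and $R$,*

$$\langle F(U)\rangle=i\operatorname{Im}(w^\ell)+o(1),\qquad w=1-16(\mu_2-\mu_4)+8i(\mu_1-3\mu_3+2\mu_5). \tag{9}$$

The derivation is in App. A. The product $W$ is a short sequence of the kind used in quantum singular value transformation [14], and $V$ plays the role of random decoupling [15].

Equation (9) explains the exponent. If $P$ has trace $p$ and is in generic position, each repetition loses an amplitude of order $\mu_2\approx p^2$ and gains a phase of order $\mu_1$. One can therefore afford $\ell\sim p^{-2}$ repetitions. We show next that an ensemble of size $N$ allows a mean bias $\mu_1\sim\sqrt{p/N}$. The accumulated phase is then of order $\ell^{3/4}/\sqrt N$.

### B. Planting the bias

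Let $0<p\le\frac12$, $0<\lambda\le1$ and $N'\ge p^{-3}$. Let $\{e_a\}$ be a bounded number of matrices such that

$$\big[\langle e_a^\dagger e_b\rangle\big]_{a,b}\le1,\qquad\sum_ae_ae_a^\dagger\le2N' \tag{10}$$

as matrix inequalities. Take a Haar-random projection $P$ of rank $\lfloor pD\rfloor$ and an independent Haar-random traceless reflection $R_0$. Define

$$Y=\frac1{\sqrt{pN'}}\sum_ae_a(P-p)e_a^\dagger,\qquad R=e^{\lambda[Y,R_0]}R_0 . \tag{11}$$

The commutator is anti-Hermitian and anticommutes with $R_0$. Hence $R$ is unitarily conjugate to $R_0$ and is again a traceless reflection.

**Lemma 2.** *Put $s=\sqrt{p/N'}$ and $\chi(U)=\sum_a|\langle e_a^\dagger U\rangle|^2\in[0,1]$. Uniformly in the deterministic unitary $U$ and the $e_a$, and up to terms $o(1)$,*

$$\mu_1=\lambda s\,[\chi(U)+O(\lambda+p)],\qquad\mu_2=O(p^2),\qquad\mu_3,\mu_5=O(\lambda s\sqrt p). \tag{12}$$

The derivation, by non-crossing partitions, is in App. B.

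### C. Proof of Theorem 1

Let $\mathcal S$ be the linear space in the theorem. For a finite ensemble, take the span of its elements. Let $\{\hat e_a\}$ be an orthonormal basis of $\mathcal S$ for $\|\cdot\|_2$, and let $\Pi$ be the orthogonal projection onto $\mathcal S$.

The matrix $\sum_a\hat e_a\hat e_a^\dagger$ has normalized trace at most $N$. Its spectral projection $Q$ onto $[0,2N]$ therefore has $\langle Q\rangle\ge\frac12$. The matrices $e_a=Q\hat e_a$ satisfy Eq. (10) for every $N'\ge N$. Moreover,

$$\sqrt{\chi(U)}=\|\Pi(QU)\|_2\ge|\langle(\Pi U)^\dagger QU\rangle|\ge\langle Q\rangle-\|U-\Pi U\|_2 .$$

Averaging over the ensemble gives $\mathbb E_{\mathcal E}\,\chi\ge1/16$.

Let $\lambda$ be a small absolute constant, and choose

$$p=\lambda^2/\sqrt\ell,\qquad N'=\max\{N,p^{-3}\}.$$

Then $\sqrt p\le\lambda$, $s\le p^2$ and $\ell p^2=\lambda^4$. Use $P$ and $R$ from Eq. (11) in the word (8). Since $0\le\mu_4\le\mu_2$, Lemma 2 gives, up to $o(1)$,

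$$w=1+O(p^2),\qquad\operatorname{Im}w=8\lambda s\,[\chi(U)+O(\lambda)].$$

The identity $w^\ell-\bar w^\ell=(w-\bar w)\sum_{j<\ell}w^j\bar w^{\ell-1-j}$ and Lemma 1 now yield

$$\operatorname{Im}\langle F(U)\rangle=8\lambda\ell s\,[\chi(U)+O(\lambda)]+o(1). \tag{13}$$

The free value vanishes on average. Indeed, it equals the Haar average of $\langle F\rangle$ up to $o(1)$. For Haar $U$, the traceless reflection $X$ is asymptotically free from $P$. The odd $\mu_r$ are then $o(1)$ by the symmetry $X\to-X$, so Lemma 1 gives $\mathbb E_V\langle F\rangle_{\rm free}=o(1)$.

Average Eq. (13) over $\mathcal E$ and over $P,R_0,V$. For $\lambda$ small enough and $D$ large,

$$\mathbb E_{P,R_0,V}\operatorname{Im}\big[\mathbb E_{\mathcal E}\langle F\rangle-\langle F\rangle_{\rm free}\big]\ge\frac{\lambda\ell s}{4}=\frac\lambda4\min\Big\{\frac{\lambda\ell^{3/4}}{\sqrt N},\,\lambda^4\Big\}.$$

Some realization of $P,R_0,V$ attains this bound, which proves Eq. (2). ∎

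The lower bound also holds for observables with eigenvalues $\pm1$. Up to a phase, every unitary matrix is a product of four reflections [16]. Substituting such products for $V$ and $B$, and inserting identities, gives Eq. (2) for $k\ge14$ with eleven Hermitian letters.

## V. Fluctuations of Haar OTOCs and small ensembles

### A. Response of a noisy OTOC

The derivative of an OTOC in a direction of operator norm one can be of order $k$. The main estimate of this section is that noise of fixed strength reduces it to order $\sqrt k$, for every choice of letters.

**Lemma 3.** *Let $D\ge(2k)^C$ and $0<t\le1$. For every word $F$ of order $k$ and every traceless reflection $H$, at every point of $\mathrm U(D)$,*

$$|\partial_HT_t\langle F\rangle|\le3\sqrt{k/t}. \tag{14}$$

The derivation is in App. C. The bound resembles the loss of Heisenberg scaling in noisy metrology [17]. There the noise is independent in each use of the channel, whereas here all occurrences of $U$ carry the same noise.

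### B. Proof of Theorem 2

Write $\partial_ET_tf=\langle\Lambda_tE\rangle$ with $\Lambda_t$ Hermitian. The product rule gives $\|\Lambda_t\|\le2k$, and phase invariance gives $\langle\Lambda_t\rangle=0$.

At a given point, let $H$ be $+1$ on the upper half of the eigenvalues of $\Lambda_t$ and $-1$ on the lower half. If $x$ is a median eigenvalue, then $\langle\Lambda_tH\rangle=\langle|\Lambda_t-x|\rangle\ge|x|$. Lemma 3 therefore gives $\langle|\Lambda_t|\rangle\le6\sqrt{k/t}$. For $t\le1$ we obtain

$$|\nabla T_tf|^2=\frac{\langle\Lambda_t^2\rangle}{D^2}\le\frac{\|\Lambda_t\|\,\langle|\Lambda_t|\rangle}{D^2}\le\frac{12\,k^{3/2}}{D^2\sqrt t}.$$

Using (H2) for $t\ge1$, we get $\int_0^\infty\sup|\nabla T_tf|^2dt\le36k^{3/2}/D^2$.

The rest is the usual semigroup argument [12]. For $\phi(t)=\mathbb E_{\rm Haar}e^{uT_tf}$, integration by parts gives

$$\phi'(t)=-u^2\,\mathbb E\big[|\nabla T_tf|^2e^{uT_tf}\big]\ge-u^2\sup|\nabla T_tf|^2\;\phi(t).$$

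Since $\phi(\infty)=e^{u\mathbb Ef}$, integrating proves Eq. (3). For the imaginary part, multiply one letter by $-i$.

Part (b) is attained by the word (8), as shown in App. D. ∎

### C. Proof of Theorem 3

Consider the centred process

$$Z_F=\frac1N\sum_{j=1}^N\operatorname{Re}\langle F(U_j)\rangle-\mathbb E_{\rm Haar}\operatorname{Re}\langle F\rangle .$$

Let $d(F,F')$ be the largest operator-norm distance between corresponding letters. By telescoping, $F-F'$ is $d(F,F')$ times a sum of $2k$ words. By Theorem 2(a) and independence, $Z_F-Z_{F'}$ has sub-Gaussian norm at most

$$\frac{Ck^{3/4}}{D\sqrt N}\,\min\{1,\,k\,d(F,F')\}.$$

There are at most $m^{2k}$ ways to arrange $m$ letters, and each letter ranges over a unit ball of real dimension $2D^2$. In the metric $\min\{1,kd\}$, the covering number at scale $u<1$ is therefore at most $m^{2k}(3k/u)^{2mD^2}$. The index set contains the zero word, and $D^2\ge k$. Dudley's entropy bound [18, Thm. 8.1.3] gives

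$$\mathbb E\sup_F|Z_F|\le\frac{Ck^{3/4}}{D\sqrt N}\int_0^1\sqrt{mD^2\ln(3k/u)}\,du\le C\sqrt{\frac{m\,k^{3/2}\ln(2k)}{N}} .$$

The imaginary part is treated identically. Adding $\delta_k(D)$ proves Eq. (5). ∎

The proof also covers words in which the $A_i$ are arbitrary functions of one normal matrix and the $B_i$ of another. These are described by two eigenbases and $2kD$ eigenvalues, so Eq. (5) holds for them with $m$ replaced by a constant. The letters of Eq. (8) are powers of $V$ and of $B$. Hence the three-halves law holds for two commuting families as well.

## VI. Conclusions and perspectives

The results show how far the implication from designs to freeness in Ref. [1] can be improved.

* For a bounded number of distinct observables, the size $D^{2k}$ can be lowered to $k^{3/2}/\epsilon^2$, up to a logarithm, and no further.
* Freeness at finite precision does not certify a design. The ensembles of Theorem 3 send a pure state to a state of rank at most $N$, so at large $D$ they are far from being even $1$-designs.
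* The usual concentration bound for OTOCs can be improved by a factor of order $\sqrt k$ in the variance, and by no more.

Several questions remain. We do not know whether the logarithm in Eq. (6) is needed. Nor have we determined the dependence on $m$: if all $2k$ letters may differ, our bounds on $\epsilon^2N_{\min}$ are of order $k^{3/2}$ and $k^{5/2}\ln k$. Theorem 2 has neither gap. Our lower bounds use letters with non-zero trace, so the minimal size could be smaller if only traceless letters are tested. Finally, we give no estimate of the thresholds $D_0$, and no efficient circuits for the ensembles of Theorem 3.

## Appendix A: Derivation of Eq. (9)

*One repetition.* By Jordan's lemma, the space splits into blocks of dimension one or two that are invariant under $P$ and $X$. On one-dimensional blocks, $W=1$. On a two-dimensional block we may write, with Pauli matrices,

$$P=\tfrac12(1+\sigma_z),\qquad X=\sin\varphi\,\sigma_z+\cos\varphi\,\sigma_x .$$

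Here $B^2=-\sigma_z$, $X\sigma_z=-i\sigma_ye^{i\varphi\sigma_y}$ and $B\sigma_yB^\dagger=\sigma_x$. Hence $W=e^{4i\varphi\sigma_x}$. In terms of the eigenvalue $x=\sin\varphi$ of $PXP$, the traces over the block are

$$\operatorname{Tr}(W-1)=-16(x^2-x^4),\qquad\operatorname{Tr}X(W-1)=8i(x-3x^3+2x^5).$$

Both polynomials vanish at $x=0,\pm1$, so these formulas also cover the one-dimensional blocks. Summing over blocks and using $\langle X\rangle=0$ gives

$$\langle(1+X)W\rangle=w,\qquad\langle(1-X)W\rangle=\bar w .$$

*Many repetitions.* Write all matrices in $2\times2$ block form with $X=\operatorname{diag}(1,-1)$. Then $W=W_0+W^\circ$, where $W_0=\operatorname{diag}(w,\bar w)$ and $W^\circ$ has traceless diagonal blocks. Expand $\langle(V^UW)^\ell\rangle$ accordingly, noting that $W_0$ commutes with $V^U$ and that $(V^U)^\ell=X$.

The term without $W^\circ$ is $\langle XW_0^\ell\rangle=i\operatorname{Im}(w^\ell)$. Each term with one $W^\circ$ equals $\langle XW_0^{\ell-1}W^\circ\rangle=0$.

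A term with $q\ge2$ factors $W^\circ$ is a linear combination of normalized traces of products

$$v_{\sigma_1}^{a_1}W^\circ_{\sigma_1\sigma_2}v_{\sigma_2}^{a_2}\cdots v_{\sigma_q}^{a_q}W^\circ_{\sigma_q\sigma_1},\qquad\sigma_j=\pm,\quad1\le a_j\le\ell-1 .$$

These powers of $v_\pm$ are asymptotically traceless. Split each off-diagonal block of $W^\circ$ into a scalar and a traceless part. Wherever the scalar is chosen, a power of $v_+$ becomes adjacent to a power of $v_-$. Each resulting product thus alternates between centred elements of three families: $v_+$, $v_-$, and the blocks of $W$. These families are asymptotically free by Voiculescu's theorem in dimension $D/2$, so the trace is $o(1)$. ∎

## Appendix B: Derivation of Eq. (12)

*Passing to the limit.* Take a subsequence along which the joint moments of $U$ and the $e_a$ converge. The norm of $Y$ is bounded independently of $D$, so the exponential series in Eq. (11) converges uniformly.

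We may therefore compute in a $C^*$-algebra with a faithful trace $\tau$. There $P$ has trace $p$ and is free from the algebra $\mathcal N$ generated by $U$, $R_0$ and the $e_a$. Also, $R_0$ is free from $\{U,e_a\}$, and Eq. (10) still holds. Put $\gamma=(pN')^{-1/2}$, so that $\gamma\le p$ and $p\gamma=s$.

Expand the exponentials in $\mu_r=\tau\big((PU^\dagger RU)^r\big)$, for $r\le5$. A term of degree $d$ contains $r$ symbols $P$ and $d$ symbols $Y$, separated by unitaries in $\mathcal N$. The absolute values of the coefficients of degree $d$ sum to at most $(2\lambda r)^d/d!$.

Each $Y$ contains one factor $P-p$. By Eq. (1), the trace of a term is a sum over non-crossing partitions of its $n=r+d$ symbols. Call a block *mixed* if it contains both a symbol $P$ and a symbol $Y$.

*Partitions without mixed blocks.* Since mixed free cumulants vanish, these partitions sum to $\tau((\hat PX)^r)$, where $\hat P$ is a copy of $P$ free from everything else. As $X$ is a traceless reflection, this sum is $0$ for odd $r$ and $p^2$ for $r=2$.

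*The size of a block.* Attach to a symbol $Y$ the row $e=(e_a)_a$, of norm at most $\sqrt{2N'}$. Attach to a symbol $P$ the row $e=(1)$. For two such rows and $z\in\mathcal N$, define the scalar matrix

$$K(z)_{ab}=\tau(e_a^\dagger z\,e'_b).$$

The first condition in Eq. (10) gives $\|K(z)\|\le\|z\|$.

We evaluate a partition by removing innermost blocks. Consider a block of $q$ consecutive symbols, $y$ of which are $Y$, separated by $z_1,\dots,z_{q-1}\in\mathcal N$. After summing over its indices $a$, it is replaced by

$$\kappa\,\gamma^y\;e^{(1)}K(z_1)\cdots K(z_{q-1})\,e^{(q)\dagger}\in\mathcal N ,$$

where the cumulant satisfies $|\kappa|\le16^qp$. At most $\min\{y,2\}$ of the two outer rows belong to a $Y$. Since $p\gamma^2N'=1$, the norm of this element is at most $\prod_j\|z_j\|$ times

$$32^q\sqrt p\quad(y\le1),\qquad\qquad32^q\quad(y\ge2). \tag{B1}$$

By cyclicity, any chosen block can be evaluated last. It then contributes $\kappa\gamma^y\operatorname{Tr}[K(z_1)\cdots K(z_q)]$. If the block is mixed, this cyclic product passes through a one-dimensional space at a symbol $P$. Its contribution is then at most

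$$16^q\,s\,\gamma^{y-1}\prod_j\|z_j\|. \tag{B2}$$

*Partitions with a mixed block.* By Eqs. (B1) and (B2), each contributes at most $32^ns$ in absolute value. The bound improves to $32^ns\sqrt p$ in two cases:

1. Some mixed block has $y\ge2$. Evaluate that block last.
2. All mixed blocks have $y=1$, and the symbols $P$ lie in at least two blocks. Evaluate a mixed block last. Another block containing a $P$ supplies the factor $\sqrt p$.

In the remaining partitions, one block contains all $r$ symbols $P$ and exactly one $Y$. For $r\ge2$, their total contribution is zero. To see this, fix the factor $X$ that contains that $Y$. Any other factor $X$ fills a whole gap between two cyclically consecutive symbols $P$ of the block. Summing over its expansion and its partitions produces the scalar factor $\tau(X)=0$.

There are at most $4^n$ partitions, and

$$\sum_{d\ge j}\frac{(2\lambda r)^d}{d!}\,128^{r+d}=O(\lambda^j)\qquad(j=1,2).$$

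For $2\le r\le5$, the partitions with a mixed block therefore contribute $O(\lambda s\sqrt p)$. Since $s\le p^2$, this proves the claims on $\mu_2$, $\mu_3$ and $\mu_5$.

For $r=1$, the degrees $d\ge2$ contribute $O(\lambda^2s)$. The part of $R$ of degree one is $\lambda(Y-R_0YR_0)$. Its only mixed partition is a pair, which gives

$$\lambda\gamma\,p(1-p)\sum_a\big(|\tau(U^\dagger e_a)|^2-|\tau(U^\dagger R_0e_a)|^2\big)=\lambda s(1-p)\chi(U).$$

The second trace vanishes because $R_0$ is traceless and free from $e_aU^\dagger$. ∎

## Appendix C: Derivation of Eq. (14)

We express the derivative as a pairing with a matrix-valued vector field built from the prefixes of the word, and then integrate by parts. The derivative of a prefix involves only prefixes that are no longer than it. This triangular structure controls the first term in (H4), much as for the quasi-nilpotent vector fields on Wiener space of Ref. [19].

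Let $\nu$ be the heat kernel measure started at the given point, so that $\partial_HT_t\langle F\rangle=\mathbb E_\nu\partial_H\langle F\rangle$. Put $n=2k$ and write $F=G_1\cdots G_n$, with $G_{2j-1}=A_j^U$ and $G_{2j}=B_j$. Let $G_{h,j}=G_{h+1}\cdots G_j$, with $G_{j,j}=1$, and let $\varepsilon_h=(-1)^{h+1}$.

We keep the notation $\langle\cdot\rangle=\operatorname{Tr}(\cdot)/D$ for square matrices of any size. The symbol $\approx$ means equality up to an error whose $\nu$-mean absolute value is at most $(2k)^C/D$.

*Extended prefixes.* Prefixes can be almost linearly dependent, so we first enlarge them. Let $\iota_0,\dots,\iota_n$ be the block embeddings of $\mathbb C^D$ into $\mathbb C^{(n+1)D}$. Let $S_j=U$ for odd $j$ and $S_j=1$ for even $j$. Define

$$L_0=\iota_0,\qquad L_j=L_{j-1}G_j+n^{-1/2}\iota_jS_j .$$

Then $L_j^\dagger L_j\le2$ and $\iota_0^\dagger L_j=G_{0,j}$. From $\partial_EA^U=i[A^U,E]$ and $\partial_EU=iUE$, induction gives

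$$\partial_EL_j=i\sum_{h<j}\varepsilon_hL_hE\,G_{h,j}+i\,\mathbf 1_{j\text{ odd}}\,L_jE. \tag{C1}$$

Put $\Pi_\pm=(1\pm H)/2$. For $b=(j,\sigma)$, with $0\le j<n$ and $\sigma=\pm1$, set $y_b=L_j\Pi_\sigma$ and $\sigma_b=\sigma$. Let $\Gamma_{bc}=\mathbb E_\nu\langle y_b^\dagger y_c\rangle$. We claim that

$$\frac1{8n}\le\Gamma\le2n. \tag{C2}$$

The upper bound follows by taking the trace. For the lower bound, take scalars $\xi_b$ and write

$$z=\sum_b\xi_by_b=\sum_{j<n}L_ja_j,\qquad a_j=\xi_{j,+}\Pi_++\xi_{j,-}\Pi_- .$$

Block $h$ of $z$ is a unitary times $z_h=\sum_{h\le j<n}G_{h,j}a_j$, with weight at least $n^{-1/2}$. Since $a_h=z_h-G_{h+1}z_{h+1}$, with $z_n=0$,

$$\sum_b|\xi_b|^2=2\sum_h\|a_h\|_2^2\le8\sum_h\|z_h\|_2^2\le8n\|z\|_2^2 .$$

This proves Eq. (C2).

Now orthonormalize by setting $v_b=\sum_cy_c(\Gamma^{-1/2})_{cb}$. Since $\Gamma_{bc}=0$ when $\sigma_b\ne\sigma_c$, we have $v_bH=\sigma_bv_b$. The overlaps $g_{bc}=\langle v_b^\dagger v_c\rangle$ have mean $\delta_{bc}$. By Eqs. (C1) and (C2), their gradients are at most $(2k)^C/D$. Hence (H1) gives

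$$g_{bc}\approx\delta_{bc}. \tag{C3}$$

After the sums over $\alpha,\beta$ have been performed, each expression below has polynomially many terms, with factors bounded polynomially in $k$. We may therefore substitute Eq. (C3) in them.

*The vector field.* Define the Hermitian matrices

$$\omega_\alpha=\sum_b\sigma_b\,v_bE_\alpha v_b^\dagger .$$

For $h<n$, the matrix $L_h$ lies in the span of the $v_b$, so $\sum_bv_b\langle v_b^\dagger L_h\rangle\approx L_h$ in operator norm. Equations (7) and (C1) then give

$$
\begin{aligned}
\sum_\alpha\langle(\partial_\alpha L_n)\iota_0^\dagger\omega_\alpha\rangle
&=i\sum_{h<n}\varepsilon_h\sum_b\langle G_{h,n}\iota_0^\dagger v_bH\rangle\langle v_b^\dagger L_h\rangle\\
&\approx i\sum_{h<n}\varepsilon_h\langle G_{0,h}HG_{h,n}\rangle=\partial_H\langle F\rangle .
\end{aligned}
$$

Integrating by parts, and using Cauchy–Schwarz with $\|L_n\|_2^2\le2$, we obtain

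$$|\mathbb E_\nu\partial_H\langle F\rangle|\le\big(2\,\mathbb E_\nu\langle(\delta\omega)^2\rangle\big)^{1/2}+(2k)^C/D. \tag{C4}$$

*Its divergence.* Apply (H4) to each real coordinate of $\omega$ in an orthonormal basis of Hermitian matrices, and sum. By (H3), the curvature term is at most $\frac12+\frac1{2t}$ times

$$\sum_\alpha\langle\omega_\alpha^2\rangle=\sum_{b,c}\sigma_b\sigma_c|g_{bc}|^2\approx2n. \tag{C5}$$

For the other term, put $\mathcal D_Ev=\partial_Ev-\frac i2vE$. The formula for the connection gives

$$(\nabla_\beta\omega)_\alpha=Z_{\beta\alpha}+Z_{\beta\alpha}^\dagger,\qquad Z_{\beta\alpha}=\sum_b\sigma_b(\mathcal D_{E_\beta}v_b)E_\alpha v_b^\dagger .$$

By Eq. (C1), $\mathcal D_Ey_b=\sum_cy_cEM^0_{cb}$. For $b=(j,\sigma)$ and $c=(h,\sigma')$, the coefficients are

$$
M^0_{cb}=\begin{cases}
i\varepsilon_hG_{h,j}\Pi_\sigma,&h<j,\\
i\,\mathbf 1_{j\text{ odd}}\,\Pi_\sigma-\frac i2\delta_{\sigma\sigma'},&h=j,\\
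0,&h>j .
\end{cases}
$$

Triangularity and $\Pi_+\Pi_-=0$ imply $M^0_{cb}M^0_{bc}=0$ for $b\ne c$, while $(M^0_{bb})^2=-\frac14$.

In the orthonormal basis we have $\mathcal D_Ev_b=\sum_cv_cEM_{cb}$, with $M=\Gamma^{1/2}M^0\Gamma^{-1/2}$. Since $\Gamma$ commutes with $\operatorname{diag}(\sigma_b)$, invariance of the trace under similarity gives

$$\sum_{b,c}\sigma_b\sigma_c\langle M_{cb}M_{bc}\rangle=\sum_{b,c}\sigma_b\sigma_c\langle M^0_{cb}M^0_{bc}\rangle=-\frac n2 .$$

Applying the first identity in Eq. (7) twice, we find

$$\sum_{\alpha,\beta}\langle Z_{\beta\alpha}Z_{\alpha\beta}\rangle=\sum_{b,c,b',c'}\sigma_b\sigma_{b'}\,g_{bc'}\langle M_{cb}M_{c'b'}\rangle g_{b'c}\approx-\frac n2 .$$

The term with two adjoints is the complex conjugate of this one. In the terms with one adjoint, the basis matrices occur in the crossing order $E_\beta,E_\alpha,E_\beta,E_\alpha$. These terms are $\approx0$ by the second identity in Eq. (7).

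Combining with Eq. (C5), for $t\le1$,

$$\mathbb E_\nu\langle(\delta\omega)^2\rangle\le-n+\Big(\frac12+\frac1{2t}\Big)2n+\frac{(2k)^C}{Dt}=\frac1t\Big(2k+\frac{(2k)^C}{D}\Big).$$

Inserting this in Eq. (C4) proves Eq. (14) once $D$ exceeds a fixed power of $2k$. ∎

## Appendix D: Derivation of Eq. (4)

Take the word (8) with a fixed traceless reflection $R$ and a fixed projection $P$ of rank $\lfloor pD\rfloor$. Here $p=\lambda^2/\sqrt\ell$, with $\lambda$ a small absolute constant. Let $f=\operatorname{Im}\langle F\rangle$. We bound its variance from below through its covariance with $\mu_1$.

Since $\langle R\rangle=0$, we have $\mathcal L\mu_1=-2\mu_1$. Also $\partial_E\mu_1=\langle JE\rangle$, with $J=i[P,X]$. Integration by parts gives, for every smooth real $h$,

$$\operatorname{Cov}(h,\mu_1)=\frac{\mathbb E_{\rm Haar}[\partial_Jh]}{2D^2}, \tag{D1}$$

where $J$ is held fixed in the derivative. From $\partial_JX=2P-2XPX$ we obtain

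$$\partial_J\mu_r=2r(\mu_{r-1}-\mu_{r+1}),\qquad\mu_0:=\langle P\rangle .$$

In particular, $\operatorname{Var}\mu_1\le p/D^2$.

For Haar $U$, the odd $\mu_r$ tend to zero and $\mu_2\to p^2$, while $0\le\mu_6\le\mu_4\le\mu_2$. Up to $o(1)$, therefore, $w$ is real and equals $1-O(p^2)$, and $\partial_Jw=i\,[16p+O(p^2)]$. Since $\ell p^2=\lambda^4$, for small $\lambda$ we get

$$\partial_J\operatorname{Im}(w^\ell)\ge8\ell p-o(1).$$

By Lemma 1, $\mathbb E_Vf-\operatorname{Im}(w^\ell)$ tends to zero uniformly on $\mathrm U(D)$. Its second derivative along the curve $Ue^{i\theta J}$ is bounded independently of $D$. Its first derivative thus also tends to zero uniformly.

Equation (D1) now gives $\mathbb E_V\operatorname{Cov}(f,\mu_1)\ge3\ell p/D^2$ for large $D$. Fix a realization of $V$ that attains this bound. By Cauchy–Schwarz,

$$\operatorname{Var}f\ge\frac{\operatorname{Cov}(f,\mu_1)^2}{\operatorname{Var}\mu_1}\ge\frac{9\ell^2p}{D^2}=\frac{9\lambda^2\ell^{3/2}}{D^2}.$$

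This proves Eq. (4). ∎
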